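# A SHORT PROOF OF CONSISTENCY FOR GRADIENT-INDUCED VARIABLE SELECTION WITH COMPOSITE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradients of conditional quantile functions reveal which variables affect the distribution of a response. He, Wang and Lv (2018) built a model-free selection method on this idea, and stated its estimation and selection consistencies. This article gives a short proof of their selection theorem and of the risk bound behind it. The proof uses the Lipschitz property of the check loss, the stability of a ridge estimator, and McDiarmid's inequality. It needs no uniform convergence, representer theorem, or Karush-Kuhn-Tucker conditions. It also exposes a defect: under the published tuning the estimated gradient vanishes with probability tending to one, and the hypotheses of the selection theorem are incompatible. The same two lemmas prove a corrected theorem for the same estimator, whose hypotheses are verified in a heteroscedastic example.

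*Key words and phrases:* Algorithmic stability, group Lasso, learning gradients, quantile regression, reproducing kernel Hilbert space (RKHS), selection consistency.

## 1. Introduction

A variable can matter to a response through its spread or its tails, even when it has no effect on the mean. It is therefore useful to have selection methods that examine the whole conditional distribution, with guarantees that are easy to check.

One line of work obtains sparsity by penalizing the components of a specified model (Tibshirani (1996); Zou (2006); Lin and Zhang (2006)). Another learns gradients in an RKHS (Mukherjee and Zhou (2006); Mukherjee and Wu (2006)) and penalizes their coordinates (Ye and Xie (2012); Yang, Lv and Wang (2016); Kang and Shin (2021)). He, Wang and Lv (2018), hereafter HWL, combined this with composite quantile regression (Zou and Yuan (2008)). Later results on quantile gradients, such as He, Ge and Feng (2019) and Xu and Yang (2026), concern different estimators.

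The usual analysis of sparse gradient learning splits the excess risk into approximation and sample errors, and bounds the latter uniformly over an RKHS ball. Noise variables are then excluded through optimality conditions for the representer coefficients. The assumptions of HWL point to this scheme. I have not had access to their online supplement, so my comparison is with the scheme rather than with that text. I know of no later proof of their theorems.

This article replaces the scheme by two lemmas, both proved in full. The first says that a group whose penalty exceeds its Lipschitz constant is estimated as zero, a familiar feature of the group Lasso (Yuan and Lin (2006)). The second bounds the risk of a single ridge estimator. It is the stability argument of Bousquet and Elisseeff (2002), adapted to pairwise losses by Agarwal and Niyogi (2009) and sharpened by Lei, Ledent and Kloft (2020). Introducing a ridge penalty to gain stability is also known (Shalev-Shwartz et al. (2010)). The contribution here is to reduce the HWL problem, whose penalty is not strongly convex, to these two facts.

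The reduction shows that the published selection theorem is true but vacuous. To show that the simplification does not depend on this defect, I also prove a version whose hypotheses can be met.

Section 2 recalls the method. Section 3 states the two theorems of HWL, the defect, and the corrected theorem. Section 4 verifies the hypotheses of the latter, and Section 5 is a summary. All proofs are in the Appendix; Parts I.1–I.3 are the complete proof of the HWL theorems.

## 2. Methodology

### 2.1. Variable selection and quantile gradients

Let $\mathcal Z$ consist of $n\ge2$ independent copies $z_i=(\mathbf x_i,y_i)$ of $(\mathbf X,Y)$. The law $\rho_X$ of $\mathbf X$ has compact support $\mathcal X\subset\mathbb R^p$, with $p$ fixed. Assume $E|Y|<\infty$, without which the risk below is infinite.

Write $Q^*_\tau$ for the conditional $\tau$-quantile function and $\mathbf g^*_\tau=(g^{*1}_\tau,\dots,g^{*p}_\tau)^T$ for its gradient. The informative variables are $\mathcal A^*=\{X^1,\dots,X^{p_0}\}$, with $1\le p_0<p$. The Euclidean norm is $|\cdot|$, and $\|\mathbf g_\tau\|_q^q=\sum_l\int|g^l_\tau|^q\,d\rho_X$, with the same notation for scalar functions.

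### 2.2. Formulation

Let $K\not\equiv0$ be a continuous kernel on $\mathcal X$, with RKHS $\mathcal H_K$ and $\kappa^2=\max_{\mathbf x}K(\mathbf x,\mathbf x)$. Give $\mathcal H_K^m$ the norm $\|\mathbf h\|^2=m^{-1}\sum_k\|h_k\|^2_{\mathcal H_K}$, so that
$$\frac1m\sum_{k=1}^m|h_k(\mathbf x)|\le\kappa\|\mathbf h\|.\tag{2.1}$$
Given levels $0<\tau_1<\dots<\tau_m<1$, a candidate is $f=(\mathbf Q,\mathbf g^1,\dots,\mathbf g^p)$, where $\mathbf Q=(Q_{\tau_k})_k$ and $\mathbf g^l=(g^l_{\tau_k})_k$ lie in $\mathcal H_K^m$. Candidates form a Hilbert space $\mathbb H$ with $\|f\|^2=\|\mathbf Q\|^2+\sum_l\|\mathbf g^l\|^2$. Write $f^*$ for the corresponding array of true functions.

Let $w(\mathbf x,\mathbf u)=e^{-|\mathbf x-\mathbf u|^2/\sigma_n^2}$ with $0<\sigma_n\le1$, let $w_{ij}=w(\mathbf x_i,\mathbf x_j)$, and let $L_\tau(t)=t\{\tau-I(t<0)\}$. For $z=(\mathbf x,y)$ and $z'=(\mathbf u,y')$, put
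$$\ell(f;z,z')=\frac{w(\mathbf x,\mathbf u)}m\sum_{k=1}^mL_{\tau_k}\{y-Q_{\tau_k}(\mathbf u)-\mathbf g_{\tau_k}(\mathbf x)^T(\mathbf x-\mathbf u)\}.$$
The risk and the empirical risk are
$$\mathcal E(f)=E\,\ell(f;z,z'),\qquad \mathcal E_{\mathcal Z}(f)=\frac1{n(n-1)}\sum_{i,j=1}^n\ell(f;z_i,z_j),$$
where the expectation is over two fresh independent observations. The HWL estimator $\widehat f$ is any minimizer over $\mathbb H$ of
$$\mathcal E_{\mathcal Z}(f)+J(f),\qquad J(f)=\lambda_0\|\mathbf Q\|^2+\lambda_1\sum_{l=1}^p\pi_l\|\mathbf g^l\|.\tag{2.2}$$
It selects $\widehat{\mathcal A}=\{X^l:\sum_k\|\widehat g^l_{\tau_k}\|_1\ne0\}$. The weights $\pi_l$ may depend on the data, in which case their limits are in probability.

The loss $\ell$ is nonnegative and convex in $f$. Since $L_\tau$ is 1-Lipschitz and $w(\mathbf x,\mathbf u)(1+|\mathbf x-\mathbf u|^2)^{1/2}\le1$, (2.1) and the Cauchy-Schwarz inequality give
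$$|\ell(f;z,z')-\ell(f';z,z')|\le\kappa\|f-f'\|.\tag{2.3}$$

## 3. Asymptotic Consistencies

The assumptions are numbered as in HWL.

**Assumption 1.** *The compact set $\mathcal X$ is non-degenerate, and the Hessian of $Q^*_\tau$ has spectral norm at most $c_1$, uniformly in $\mathbf x$ and $\tau$.*

**Assumption 2.** *The law $\rho_X$ has a density that is Hölder continuous on $\mathcal X$ with exponent $\theta>0$.*

**Assumption 3.** *For positive constants $c_3$ and $c_4$, $c_3\le\lim_n\min_{l\le p_0}\pi_l\le\lim_n\max_{l\le p_0}\pi_l\le c_4$.*

As in Kang and Shin (2021), Assumption 1 is understood to give the Taylor bound
$$|Q^*_\tau(\mathbf u)+\mathbf g^*_\tau(\mathbf x)^T(\mathbf x-\mathbf u)-Q^*_\tau(\mathbf x)|\le c_1|\mathbf x-\mathbf u|^2.\tag{3.1}$$
This is automatic for convex $\mathcal X$. For fixed or equally spaced levels, Remark 1 dispenses with it. The published tuning and rate are
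$$\lambda_0=n^{-1/4},\quad\lambda_1=\sigma_n=n^{-a},\quad a=\frac\theta{2(p+2+2\theta)},\quad\Theta=\min\Big(\frac14-a,\ a\Big),\tag{3.2}$$
where $1/4-a=(p+2)/\{4(p+2+2\theta)\}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, the tuning is (3.2), and $P(\min_{l\le p}\pi_l\ge\underline\pi)\to1$ for some constant $\underline\pi>0$. There is a constant $c_6$, free of $n$, $\delta$, $m$ and the levels, such that for every $\delta\in(0,1)$ and $n\ge n_0(\delta)$, with probability at least $1-\delta$,*
$$|\mathcal E(\widehat f)-\mathcal E(f^*)|\le c_6\{\log(4/\delta)\}^{1/2}n^{-\Theta}.$$

The proof gives the exponent $\min(pa,1/4)\ge\Theta$. It uses neither the upper bound in Assumption 3 nor HWL's condition $\mathbf Q^*\in\mathcal H_K^m$. The threshold $n_0(\delta)$ is needed because the hypothesis on the weights is asymptotic; Remark 2 removes it for sub-Gaussian $Y$ when that hypothesis holds surely.

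The printed statement leaves the weights with $l>p_0$ unrestricted, but some restriction is necessary. If $\pi_p=0$ and $K$ is Gaussian, add to $\widehat g^p_{\tau_1}$ a large multiple of a nonzero function in $\mathcal H_K$ that vanishes at every $\mathbf x_i$. This leaves (2.2) unchanged and makes the risk arbitrarily large. In the selection theorem, the lower bound follows from the other assumptions.

**Assumption 4.** *With $\psi_{\max}$ and $\psi_{\min}$ the extreme eigenvalues of $\{K(\mathbf x_i,\mathbf x_j)\}_{i,j}$, $n^{-1/2}\psi_{\max}^{-1/2}\psi_{\min}\lambda_1\min_{l>p_0}\pi_l\to\infty$.*

**Assumption 5.** *Let $r_n\ge\{n(n-1)\}^{-1}\sum_{i,j}w_{ij}|y_i|$, and let $\mathcal F_{r_n}$ be the set on which each of the two terms of $J$ is at most $r_n$. For constants $c_7,c_8>0$ and $q\in(0,2)$, every $f\in\mathcal F_{r_n}$ satisfies*
$$|\mathcal E(f)-\mathcal E(f^*)|\ge\frac{c_7}m\sum_k\|Q_{\tau_k}-Q^*_{\tau_k}\|_q^2+\frac{c_8}m\sum_k\|\mathbf g_{\tau_k}-\mathbf g^*_{\tau_k}\|_q^2.$$

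**Assumption 6.** *For constants $c_9,\zeta>0$, $\sup_{\mathbf x,l}|g^{*l}_\tau(\mathbf x)-g^{*l}_{\tau'}(\mathbf x)|\le c_9|\tau-\tau'|^\zeta$ for all $\tau,\tau'$. If $l>p_0$, then $g^{*l}_\tau\equiv0$ for all $\tau$. If $l\le p_0$, then for some $\tau_0$ and $t>0$, $(g^{*l}_{\tau_0})^2$ has positive $\rho_X$-integral over the points at distance at least $t$ from $\partial\mathcal X$.*

HWL do not specify how the levels are placed as $m$ grows. I take them to fill out $(0,1)$: each open subinterval eventually contains a fraction of them bounded away from zero, as when $\tau_k=k/(m+1)$. Proposition 1(b) shows that this convention costs no generality in the next theorem.

**Theorem 2.** *Under Assumptions 1–6 and the tuning (3.2), $P(\widehat{\mathcal A}=\mathcal A^*)\to1$ as $m,n\to\infty$.*

No relation between $m$ and $n$ is required. The tuning (3.2), however, has an unintended consequence.

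**Proposition 1.** *Suppose Assumptions 1 and 2 hold, the tuning is (3.2), and the levels are arbitrary.*

*(a) If the weights are as in Theorem 1, then $P(\widehat{\mathcal A}=\emptyset)\to1$.*

*(b) If $P(Y\ne0)>0$, as Assumption 6 implies, then Assumption 5 fails with probability tending to one.*

The cause is that $w$ is not normalized. Risks are of order $\sigma_n^p$, whereas Assumption 5 asks for a risk gap of constant order. By part (a), weakening Assumption 5 does not help unless the tuning also changes.

It is enough to change the bandwidth and let the gap shrink. Let $\mathcal F$ be a nonrandom closed convex set, possibly depending on $n$, with $0\in\mathcal F$ and $P(\widehat f\in\mathcal F)\to1$; the choice $\mathcal F=\mathbb H$ is always allowed. The smallest cost of omitting an informative variable is
$$\gamma_n=\min_{l\le p_0}\ \inf\{\mathcal E(f)-\mathcal E(f^*):f\in\mathcal F,\ \mathbf g^l=0\}.$$

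**Theorem 3.** *Let $\lambda_0$ and $\lambda_1$ be as in (3.2), and let $\sigma_n\le1$ be any nonrandom bandwidth. Suppose Assumption 3 holds, $\lambda_1\min_{l>p_0}\pi_l\to\infty$, $\mathbf g^{*l}=0$ for $l>p_0$, and $f^*\in\mathbb H$ has bounded norm. If $n^\Theta\gamma_n\to\infty$, then $P(\widehat{\mathcal A}=\mathcal A^*)\to1$.*

The condition on the weights with $l>p_0$ is weaker than Assumption 4, and it allows singular kernel matrices.

## 4. Verification and an Example

### 4.1. The size of the gap

The natural scale of $\gamma_n$ is $\sigma_n^{p+2}$, the factor by which Kang and Shin (2021) normalize their weights. The next result obtains it from a density condition of the kind used by Steinwart and Christmann (2011).

**Proposition 2.** *Suppose Assumptions 1, 2 and 6 hold, and the levels fill out $(0,1)$. Suppose $Y$ given $\mathbf X=\mathbf x$ has a uniformly bounded density. Suppose also that for each compact interval $I\subset(0,1)$ there is $b>0$ such that this density is at least $b$ whenever $|y-Q^*_\tau(\mathbf x)|\le b$ and $\tau\in I$. If $\sigma_n\to0$, then $\gamma_n\ge c\,\sigma_n^{p+2}$ for some $c>0$ and all large $m$ and $n$.*

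The gap condition of Theorem 3 then holds for $\sigma_n=n^{-s}$ with any $0<s<\Theta/(p+2)$.

### 4.2. A heteroscedastic model

**Example 1.** This is a variant of Example 2 of HWL. Let $\mathbf X$ be uniform on $[0,1]^p$ with $p\ge4$, and let $Y=4X^1X^2+(1+X^3)\epsilon$, with $\epsilon\sim U(-1,1)$ independent of $\mathbf X$. Then
$$Q^*_\tau(\mathbf x)=4x^1x^2+(1+x^3)(2\tau-1).$$
For $K(\mathbf x,\mathbf u)=(1+\mathbf x^T\mathbf u)^2$, these functions and their gradients have uniformly bounded RKHS norms. The conditional density lies in $[1/4,1/2]$ on its support, so Proposition 2 applies with $p_0=3$.

With $\tau_k=k/(m+1)$ and $\sigma_n$ as above, Theorem 3 holds for all weights that meet its conditions. Such weights exist: take $\pi_l=1$ for $l\le3$ and $\pi_l=n$ otherwise.

## 5. Summary

The HWL theorems follow from a Lipschitz comparison and the stability of one ridge estimator. The published tuning makes the selection theorem vacuous, and the same tools give selection consistency at a wider bandwidth. As in HWL, the dimension is fixed and the weights are assumed to separate the informative variables from the others. The construction of such weights from data is not treated here.

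## Appendix: proofs

Write $\sigma=\sigma_n$. The positive constants $c$ and $C$ do not depend on $n$, $m$ or $\delta$.

The only concentration result used is that of McDiarmid (1989). *If $T$ is a function of $n$ independent variables, and changing any one of them changes $T$ by at most $B/n$, then $T\le ET+B\{\log(1/\delta)/(2n)\}^{1/2}$ with probability at least $1-\delta$.*

### I.1 Two lemmas

Let $W=\{n(n-1)\}^{-1}\sum_{i\ne j}w_{ij}|\mathbf x_i-\mathbf x_j|$. Each summand lies in $[0,\sigma]$, so $W\le\sigma\le1$.

**Lemma 1.** *If $\lambda_1\pi_l>\kappa W$, then $\widehat{\mathbf g}^l=0$.*

*Proof.* Replace $\widehat{\mathbf g}^l$ by zero. By (2.1), $\mathcal E_{\mathcal Z}$ increases by at most $\kappa W\|\widehat{\mathbf g}^l\|$, while $J$ decreases by $\lambda_1\pi_l\|\widehat{\mathbf g}^l\|$. This contradicts minimality unless $\widehat{\mathbf g}^l=0$. ∎

**Lemma 2.** *Fix $\mu>0$, $f_0\in\mathbb H$, and a closed convex set $V\subset\mathbb H$ containing $0$, all nonrandom. Let $\widetilde f$ minimize $\mathcal E_{\mathcal Z}(f)+\mu\|f\|^2$ over $V$, and put $M=\kappa^2/\mu+\kappa\|f_0\|$. With probability at least $1-\delta$,*
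$$\mathcal E(\widetilde f)-\mathcal E(f_0)\le\mathcal E_{\mathcal Z}(\widetilde f)-\mathcal E_{\mathcal Z}(f_0)+25M\{\log(e/\delta)/n\}^{1/2}.$$

*Proof.* Put $h(f;z,z')=\ell(f;z,z')-\ell(f_0;z,z')$ and
$$T=\{\mathcal E(\widetilde f)-\mathcal E(f_0)\}-\frac1{n(n-1)}\sum_{i,j}h(\widetilde f;z_i,z_j).$$
The coefficients of the $n^2$ terms in $\mathcal E_{\mathcal Z}$ add up to at most $2$. Those of the terms involving a given observation add up to at most $3/n$. Comparison with $f=0$ and (2.3) give $\mu\|\widetilde f\|^2\le2\kappa\|\widetilde f\|$, so $|h(\widetilde f;\cdot,\cdot)|\le2M$.

*Stability.* Change one observation, giving a sample $\mathcal Z'$ with minimizer $\widetilde f'$, and let $d=\|\widetilde f-\widetilde f'\|$. By strong convexity, each objective exceeds its minimum by at least $\mu d^2$ at the other minimizer. Adding the two inequalities,
$$2\mu d^2\le(\mathcal E_{\mathcal Z}-\mathcal E_{\mathcal Z'})(\widetilde f')-(\mathcal E_{\mathcal Z}-\mathcal E_{\mathcal Z'})(\widetilde f)\le\frac{6\kappa d}n.$$
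Thus $h(\widetilde f;\cdot,\cdot)$ changes uniformly by at most $\kappa d\le3M/n$.

*Mean.* For $i\ne j$, recompute $\widetilde f$ with fresh copies in place of $z_i$ and $z_j$. The result has the law of $\widetilde f$ and is independent of $(z_i,z_j)$. By stability, $Eh(\widetilde f;z_i,z_j)$ is therefore within $6M/n$ of $E\{\mathcal E(\widetilde f)-\mathcal E(f_0)\}$. The diagonal terms contribute at most $4M/n$, so $ET\le10M/n$.

*Concentration.* Changing one observation moves the first term of $T$ by at most $3M/n$. It moves the second by at most $6M/n$ through $\widetilde f$, and by at most $(3/n)4M$ through the altered arguments. Apply McDiarmid's inequality with $B=21M$, and note that $10+21/\sqrt2<25$. ∎

### I.2 Proof of Theorem 1

The density of $\mathbf X$ is bounded, so for $s=0,1,2,4$,
$$\int w(\mathbf x,\mathbf u)|\mathbf x-\mathbf u|^s\,d\rho_X(\mathbf u)\le C\sigma^{p+s}.\tag{A.1}$$
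Since $Q^*_\tau(\mathbf x)$ minimizes the conditional expected check loss, (3.1) and (A.1) give
$$\mathcal E(0)\le C\sigma^p,\qquad\mathcal E(f^*)\le\mathcal E(0)+C\sigma^{p+2}\le C\sigma^p.\tag{A.2}$$

One observation changes $W/\sigma$ by at most $2/n$. By (A.1) and McDiarmid's inequality, with probability at least $1-\delta/3$,
$$W/\sigma\le C\sigma^p+\{2\log(3/\delta)/n\}^{1/2}.$$
The right side is below $\underline\pi/\kappa$ once $n\ge C\log(4/\delta)$. For large $n$, also $\min_l\pi_l\ge\underline\pi$ with probability at least $1-\delta/3$. As $\lambda_1=\sigma$, Lemma 1 gives $\widehat{\mathbf g}^l=0$ for every $l$ on these two events.

There, $\widehat f$ is the estimator of Lemma 2 with $V=\{f:\mathbf g^1=\dots=\mathbf g^p=0\}$ and $\mu=\lambda_0$. Take $f_0=0$, and note that $\mathcal E_{\mathcal Z}(\widehat f)\le\mathcal E_{\mathcal Z}(0)$. Outside a further event of probability $\delta/3$,
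$$\mathcal E(\widehat f)\le\mathcal E(0)+25\kappa^2n^{-1/4}\{\log(3e/\delta)\}^{1/2}.$$
Risks are nonnegative, so (A.2) yields
$$|\mathcal E(\widehat f)-\mathcal E(f^*)|\le Cn^{-pa}+Cn^{-1/4}\{\log(4/\delta)\}^{1/2}.$$
Finally, $\Theta\le\min(pa,1/4)$. ∎

### I.3 Proof of Theorem 2

*Noise variables.* We have $\psi_{\max}^{-1/2}\psi_{\min}\le\psi_{\min}^{1/2}\le K(\mathbf x_1,\mathbf x_1)^{1/2}\le\kappa$. Assumption 4 therefore gives $\lambda_1\min_{l>p_0}\pi_l\to\infty$. Since $W\le1$, Lemma 1 gives $P(\widehat{\mathcal A}\subset\mathcal A^*)\to1$. Together with Assumption 3, this limit also shows that Theorem 1 applies with $\underline\pi=c_3/2$.

*Informative variables.* Fix $l\le p_0$. By Assumption 6, $|g^{*l}_{\tau_0}|\ge2\beta$ on some set $S$, where $\beta>0$ and $\rho_X(S)>0$. By the Hölder condition in $\tau$, $|g^{*l}_\tau|\ge\beta$ on $S$ for all $\tau$ in an interval around $\tau_0$. For large $m$, this interval contains a fraction at least $\eta>0$ of the levels.

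Comparison with zero gives $J(\widehat f)\le\mathcal E_{\mathcal Z}(0)\le r_n$, so $\widehat f\in\mathcal F_{r_n}$. If $X^l\notin\widehat{\mathcal A}$, Assumption 5 then forces
$$|\mathcal E(\widehat f)-\mathcal E(f^*)|\ge\frac{c_8}m\sum_k\|g^{*l}_{\tau_k}\|_q^2\ge c_8\,\eta\,\beta^2\rho_X(S)^{2/q}.$$
The right side is a positive constant, so by Theorem 1 this event has probability tending to zero. A union bound over $l\le p_0$ completes the proof. ∎

### I.4 Two remarks on the statements

**Remark 1.** Theorems 1 and 2 use (3.1) only to obtain (A.2). Without it, (A.1) still gives
$$\mathcal E(f^*)\le C\sigma^p\Big\{E|Y|+\frac1m\sum_k\big(\|Q^*_{\tau_k}\|_1+\|\mathbf g^*_{\tau_k}\|_1\big)\Big\}.$$
For fixed levels, the expression in braces is a finite constant. For $\tau_k=k/(m+1)$, monotonicity in $\tau$ gives $m^{-1}\sum_k\|Q^*_{\tau_k}\|_1\le2E|Y|$, and Assumption 6 bounds the gradients uniformly.

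**Remark 2.** If $\min_l\pi_l\ge\underline\pi$ surely and $Y$ is sub-Gaussian, Theorem 1 holds for all $n\ge2$ and all $\delta$. Only the case $s=\{\log(4/\delta)/n\}^{1/2}\ge c$ remains. There, $J(\widehat f)\le2n^{-1}\sum_i|y_i|\le Cs$ with probability at least $1-\delta$, so $\|\widehat f\|\le Cn^{1/4}s$. Now apply (2.3) and (A.2).

### I.5 Proof of Proposition 1

Part (a) was shown in I.2.

For (b), there is $\varepsilon>0$ such that, with probability tending to one, at least $\varepsilon n$ observations have $|y_i|\ge\varepsilon$. Partition $\mathcal X$ into at most $C\sigma^{-p}$ cells of diameter at most $\sigma$. By the Cauchy-Schwarz inequality, at least $cn^2\sigma^p$ ordered pairs of these observations, with $i=j$ allowed, share a cell. Such pairs have $w_{ij}\ge e^{-1}$, so $r_n\ge c\sigma^p$.

Fix $\phi\in\mathcal H_K$ of unit norm; by continuity $\|\phi\|_q>0$. Let $t^2=\min(1,c\sigma^p/\lambda_0)$. Both $0$ and the candidate with $\mathbf Q=(t\phi,\dots,t\phi)$ and zero gradients lie in $\mathcal F_{r_n}$. Like $f^*$, they have risk at most $C\sigma^p$. Assumption 5 at these two points would give
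$$t^2\|\phi\|_q^2\le\frac Cm\sum_k\big(\|Q^*_{\tau_k}\|_q^2+\|t\phi-Q^*_{\tau_k}\|_q^2\big)\le C\sigma^p.$$
This is false for large $n$, because $t^2/\sigma^p\to\infty$. ∎

### I.6 Proof of Theorem 3

Lemma 1 excludes the noise variables as in I.3. Put $\underline\pi=c_3/2$ and $r=E|Y|+1$. With probability tending to one, $\widehat f\in\mathcal F$ and
$$\min_l\pi_l\ge\underline\pi,\qquad\max_{l\le p_0}\pi_l\le2c_4,\qquad J(\widehat f)\le\mathcal E_{\mathcal Z}(0)\le\frac1{n-1}\sum_i|y_i|\le r.$$
On this event $\|\widehat{\mathbf g}^l\|\le r/(\lambda_1\underline\pi)$ for all $l$. Hence $\mu\|\widehat f\|^2\le J(\widehat f)$ for the nonrandom value $\mu=\min\{\lambda_0,(\lambda_1\underline\pi)^2/r\}$.

Fix $l\le p_0$, and let $\widetilde f$ be the estimator of Lemma 2 on $V=\{f\in\mathcal F:\mathbf g^l=0\}$. Suppose $X^l\notin\widehat{\mathcal A}$. The functions $\widehat g^l_{\tau_k}$ are continuous and vanish almost everywhere, so they vanish on the support $\mathcal X$. Thus $\widehat f\in V$, and
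$$\mathcal E_{\mathcal Z}(\widetilde f)\le\mathcal E_{\mathcal Z}(\widehat f)+\mu\|\widehat f\|^2\le\mathcal E_{\mathcal Z}(\widehat f)+J(\widehat f)\le\mathcal E_{\mathcal Z}(f^*)+J(f^*).$$
Apply Lemma 2 with $f_0=f^*$ and $\delta=1/n$. Outside an event of probability $1/n$,
$$\gamma_n\le\mathcal E(\widetilde f)-\mathcal E(f^*)\le C(\lambda_0+\lambda_1)+C(n^{-1/4}+n^{2a-1/2})\{\log(en)\}^{1/2}\le Cn^{-\Theta},$$
since $1/4$ and $1/2-2a$ are both at least $2\Theta$. For large $n$, this contradicts $n^\Theta\gamma_n\to\infty$. A union bound over $l\le p_0$ completes the proof. ∎

### I.7 Proof of Proposition 2

Fix $l\le p_0$. Assumption 6 gives an interior point of $\mathcal X$ at which $g^{*l}_{\tau_0}$ and the density of $\mathbf X$ are both nonzero. By continuity and the Hölder condition in $\tau$, there are a ball $B\subset\mathcal X$, a compact interval $I$ around $\tau_0$, and $\beta>0$, such that the density and $|g^{*l}_\tau|$ are at least $\beta$ on $B$ for all $\tau\in I$.

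Let $F(\cdot\mid\mathbf x)$ be the conditional distribution function. Predicting $Q^*_\tau(\mathbf x)+t$ in place of $Q^*_\tau(\mathbf x)$ raises the conditional expected check loss by
$$D_\tau(\mathbf x,t)=\int_0^t\{F(Q^*_\tau(\mathbf x)+s\mid\mathbf x)-\tau\}\,ds,$$
as differentiation in $t$ shows (compare Knight (1998)). Hence $0\le D_\tau(\mathbf x,t)\le Ct^2$ for all $\tau$, and $D_\tau(\mathbf x,t)\ge(b/2)\min(|t|,b)^2$ for $\tau\in I$.

Take any $f$ with $\mathbf g^l=0$, and put $R_k(\mathbf x,\mathbf u)=Q_{\tau_k}(\mathbf u)+\mathbf g_{\tau_k}(\mathbf x)^T(\mathbf x-\mathbf u)-Q^*_{\tau_k}(\mathbf x)$. By (3.1) and (A.1),
$$\mathcal E(f)-\mathcal E(f^*)\ge\frac1m\sum_kG_k-C\sigma^{p+4},\tag{A.3}$$
where $G_k=\iint w(\mathbf x,\mathbf u)D_{\tau_k}\{\mathbf x,R_k(\mathbf x,\mathbf u)\}\,d\rho_X(\mathbf u)\,d\rho_X(\mathbf x)\ge0$.

Let $\tau_k\in I$, let $\mathbf x$ lie in the ball concentric with $B$ of half its radius, and let $|\mathbf v|\le\sigma$. Put $\mathbf u_\pm=\mathbf x\pm\mathbf v$ and $\mathbf x'=\mathbf x+\sigma\mathbf e_l$, where $\mathbf e_l$ is the $l$th unit vector. For small $\sigma$, all these points lie in $B$. Because $g^l_{\tau_k}=0$, the candidate cancels from the following combination:
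$$R_k(\mathbf x,\mathbf u_+)+R_k(\mathbf x,\mathbf u_-)-R_k(\mathbf x',\mathbf u_+)-R_k(\mathbf x',\mathbf u_-)=2\{Q^*_{\tau_k}(\mathbf x')-Q^*_{\tau_k}(\mathbf x)\}.$$
By the mean value theorem, the right side has modulus at least $2\beta\sigma$. So one of the four residuals has modulus at least $\beta\sigma/2$. For small $\sigma$, the four corresponding values of $D_{\tau_k}$ then sum to at least $b\beta^2\sigma^2/8$.

At each of the four pairs, $w\ge e^{-4}$ and both densities are at least $\beta$. The map from $(\mathbf x,\mathbf v)$ to each pair is injective and preserves Lebesgue measure. Integrating over $(\mathbf x,\mathbf v)$, a set of volume $c\sigma^p$, gives $4G_k\ge c\sigma^{p+2}$. For large $m$, a fraction of the levels bounded away from zero lies in $I$, so (A.3) proves the claim. ∎
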